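# Characterizing the Equivalent Causal Decompositions under Arbitrary Deterministic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemeire et al. proved that a basic information equivalence makes two sets of edges into one variable interchangeable. We give the exact condition for such an exchange and then prove a converse for whole graphs. Take any distribution, discrete or continuous, and a Markovian DAG for it. A second DAG has the same model, among the distributions that obey the same deterministic relations, if and only if it is reached in three phases: exchanges of edges forced by these relations, an ordinary Markov equivalence, and forced exchanges again. For $n$ variables this can be decided by computing $4n$ closures. The relations may be cyclic or overlapping, and no faithfulness is assumed. Two counterexamples show that the characterization extends neither to general information equivalences nor, in the manner of Meek's conjecture, to inclusion of models.

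## 1 Introduction

This paper determines which causal graphs are made indistinguishable by deterministic relations. Without such relations the answer is classical. Two DAGs have the same model exactly when they have the same skeleton and v-structures [1], when they are joined by reversals of covered edges [2], or when they have the same standard imset [3].

Determinism creates further equivalences. If $X$ and $Y$ are functions of each other, then $X\to Z$ can do the work of $Y\to Z$. Lemeire, Meganck, Cartella, Liu and Statnikov [4, Theorem 4] showed that two sets of edges into $Z$ are interchangeable whenever their tails form a basic information equivalence for $Z$. This is a sufficient condition, it concerns one target, and it assumes a dependence and two independencies for every conditioning set. It leaves open whether determinism can also make graphs equivalent in ways that no local exchange explains. We show that it cannot.

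Later work used information equivalences for conservative structure learning [5] and for finding multiple Markov boundaries [6]. For variables that are functions of their own parents, D-separation describes the implied independencies [7], and such variables can be eliminated from the graph [8]. Identifiability has been studied for linear systems [9] and under a sparsest-representation assumption [10]. To our knowledge, equivalence of graphs under an arbitrary system of deterministic relations has not been characterized. In this generality d-separation given the determined variables is incomplete (Section 4.2), so our argument does not rely on it.

Section 2 sharpens the theorem of [4] and builds up to the characterization, Theorem 9. Section 3 treats the equivalent edges that determinism does not force. Section 4 gives the counterexamples.

## 2 The problem

Let $P$ be a distribution of a set $\mathbf V$ of $n$ variables with values in standard Borel spaces. Bold letters denote sets of variables. A set $\mathbf S$ *determines* $Z$ if $Z$ is almost surely a measurable function of $\mathbf S$. The *closure* $\mathrm{cl}(\mathbf S)$ consists of the variables that $\mathbf S$ determines under $P$, and $\mathbf S$ is *closed* if $\mathrm{cl}(\mathbf S)=\mathbf S$.

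The sets in an independence statement may overlap. We use symmetry and the rule

$$\mathbf X\perp\!\!\!\perp \mathbf Y\cup\mathbf W\mid\mathbf C\iff \mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C\ \ \&\ \ \mathbf X\perp\!\!\!\perp\mathbf W\mid\mathbf C\cup\mathbf Y. \tag{1}$$

A statement $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C$ is unaffected when $\mathbf X$ is replaced by $\mathrm{cl}(\mathbf X\cup\mathbf C)$, or $\mathbf C$ by $\mathrm{cl}(\mathbf C)$.

**Property 1** *Let $\mathbf B\perp\!\!\!\perp\mathbf F\mid\mathbf A$, and let $\mathbf C$ be closed with $\mathbf A\subseteq\mathbf C\subseteq\mathbf F$. Then $\mathrm{cl}(\mathbf B\cup\mathbf C)\cap\mathbf F=\mathbf C$.*

**Proof** Eq. 1 gives $\mathbf B\perp\!\!\!\perp\mathbf F\mid\mathbf C$, and so $\mathrm{cl}(\mathbf B\cup\mathbf C)\perp\!\!\!\perp\mathbf F\mid\mathbf C$. A variable on both sides is independent of itself given $\mathbf C$, and hence is determined by $\mathbf C$. ∎

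For a DAG $G$, write $\mathrm{pa}_G(Z)$ for the parents of $Z$ and $\mathrm{fa}_G(Z)=\mathrm{pa}_G(Z)\cup\{Z\}$. Write $\mathrm{pre}(Z)$ for the predecessors of $Z$ in a topological order. The DAG is *Markovian* if $Z\perp\!\!\!\perp\mathrm{pre}(Z)\mid\mathrm{pa}_G(Z)$ for all $Z$. An edge $X\to Y$ is *covered* if $\mathrm{pa}_G(Y)=\mathrm{fa}_G(X)$. We need three known results.

- A DAG is Markovian if and only if all its d-separations are independencies [11]. The choice of order is therefore immaterial.
- Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures [1]. They are then called *Markov equivalent*.
- Reversing a covered edge gives a Markov equivalent DAG. Any two Markov equivalent DAGs are joined by covered reversals, one for each edge that they orient differently [2].

### 2.1 Information equivalences

For sets $\mathbf S$ and $\mathbf T$ not containing $Z$, we write $Z|\mathbf S\ eq\ \mathbf T$ if

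$$Z\perp\!\!\!\perp\mathbf S\mid\mathbf T\quad\&\quad Z\perp\!\!\!\perp\mathbf T\mid\mathbf S. \tag{2}$$

This is the information equivalence of [4], with the conditioning set absorbed into $\mathbf S$ and $\mathbf T$ and with no dependence required. An *exchange* passes from a DAG to another DAG by replacing the parent set of one variable.

**Property 2** *Let $G$ be Markovian and let $H$ be a DAG with $Z|\mathrm{pa}_G(Z)\ eq\ \mathrm{pa}_H(Z)$ for every $Z$. Then $H$ is Markovian. It is reached from $G$ by exchanging $\mathrm{pa}_G(Z)$ for $\mathrm{pa}_H(Z)$ one variable at a time.*

**Proof** Treat the variables in a topological order of $H$. At each stage no edge leads from an untreated variable to a treated one. A cycle would therefore lie inside $G$ or inside $H$, so every stage is a DAG.

Consider one exchange, of $\mathbf S$ for $\mathbf T$ at $Z$. A cycle uses at most one edge into $Z$, so the union of the two DAGs is acyclic and they have a common topological order. From $Z\perp\!\!\!\perp\mathrm{pre}(Z)\mid\mathbf S$ we get $Z\perp\!\!\!\perp\mathrm{pre}(Z)\mid\mathbf S\cup\mathbf T$. Together with $Z\perp\!\!\!\perp\mathbf S\mid\mathbf T$, Eq. 1 gives $Z\perp\!\!\!\perp\mathrm{pre}(Z)\mid\mathbf T$. The conditions at the other variables are unchanged. ∎

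The single exchange is elementary and parallels the substitution of equivalent sets in Markov blankets [6]. It already yields the exact form of the theorem of [4].

Let $\mathbf X$, $\mathbf Y$ and $\{Z\}$ be disjoint, and let $\mathbf E_X$ and $\mathbf E_Y$ be the edges from $\mathbf X$ and from $\mathbf Y$ into $Z$. Following [4, Eq. 4], call them *interchangeable* if $G\cup\mathbf E_X$ is Markovian exactly when $G\cup\mathbf E_Y$ is. Here $G$ ranges over the non-Markovian DAGs for which both unions are acyclic.

**Property 3** *$\mathbf E_X$ and $\mathbf E_Y$ are interchangeable if and only if $Z|(\mathbf W\cup\mathbf X)\ eq\ (\mathbf W\cup\mathbf Y)$ for every $\mathbf W$ disjoint from $\mathbf X\cup\mathbf Y\cup\{Z\}$.*

**Proof** For sufficiency put $\mathbf W=\mathrm{pa}_G(Z)\setminus(\mathbf X\cup\mathbf Y)$ and $\mathbf U=\mathbf W\cup\mathbf X\cup\mathbf Y$. By Eq. 1, $Z$ is independent of $\mathbf U$ given $\mathrm{pa}_G(Z)\cup\mathbf X$, and also given $\mathrm{pa}_G(Z)\cup\mathbf Y$. Property 2 applies in both directions.

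For necessity take a complete DAG $K$ in which $Z$ has parents $\mathbf W\cup\mathbf X\cup\mathbf Y$, and let $G=K\setminus\mathbf E_Y$. Then $G\cup\mathbf E_Y=K$ is Markovian and $G\cup\mathbf E_X=G$. Interchangeability thus rules out that $G$ is non-Markovian, so $Z\perp\!\!\!\perp\mathbf Y\mid\mathbf W\cup\mathbf X$. The other independence follows by symmetry. ∎

The definition in [4] also asks that no edge be superfluous. Property 3 decides this when applied to subsets of $\mathbf X$ and $\mathbf Y$.

### 2.2 Forced equivalences

Two DAGs may both fit $P$ through a coincidence of parameter values. To isolate the effect of determinism, we keep the relations and let everything else vary.

**Definition 1** *A distribution $Q$ of $\mathbf V$, on any standard Borel state spaces,* obeys the relations *if every $\mathbf S$ determines $\mathrm{cl}(\mathbf S)$ under $Q$. The* model *$\mathcal M(G)$ consists of the distributions that obey the relations and for which $G$ is Markovian.*

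**Definition 2** *An exchange of $\mathbf S$ for $\mathbf T$ at $Z$ is* forced *if*

$$\mathrm{cl}(\mathbf S)=\mathrm{cl}(\mathbf T)\qquad\text{or}\qquad Z\in\mathrm{cl}(\mathbf S)\cap\mathrm{cl}(\mathbf T). \tag{3}$$

*We write $G\approx H$ if Eq. 3 holds for $\mathrm{pa}_G(Z)$ and $\mathrm{pa}_H(Z)$ at every $Z$.*

Eq. 3 implies Eq. 2 in every distribution that obeys the relations. By Property 2, forced exchanges preserve the model.

**Definition 3** *Let $\delta_{\mathbf S}$ be the function on closed sets that is 1 at $\mathbf S$ and 0 elsewhere. The* signature *of $G$ is*

$$u_G=\sum_{Z\in\mathbf V}\big(\delta_{\mathrm{cl}(\mathrm{fa}_G(Z))}-\delta_{\mathrm{cl}(\mathrm{pa}_G(Z))}\big). \tag{4}$$

Up to sign and a constant term, this is Studený's standard imset [3] with each set replaced by its closure.

We first show that the model determines the signature. We perturb one mechanism, as is usual in computing tangent spaces [12]. Write $E_{\mathbf S}$ for conditional expectation given $\mathbf S$.

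**Property 4** *Let $R\in\mathcal M(G)\subseteq\mathcal M(H)$, and take expectations under $R$. Let $g$ be a bounded function of $\mathrm{fa}_G(Z)$ with $E_{\mathrm{pa}_G(Z)}g=0$. Then, for every topological order of $H$ and every $Y$,*

$$E_{\mathrm{pre}(Y)\cup\{Y\}}\,g-E_{\mathrm{pre}(Y)}\,g=E_{\mathrm{fa}_H(Y)}\,g-E_{\mathrm{pa}_H(Y)}\,g. \tag{5}$$

**Proof** For small $\varepsilon$, let $Q$ have density $1+\varepsilon g$ with respect to $R$. It has the same null sets as $R$, so it obeys the relations. For any $\mathbf S$, the conditional law of $Y$ given $\mathbf S$ under $Q$ has density

$$q_{Y,\mathbf S}=\frac{1+\varepsilon E_{\mathbf S\cup\{Y\}}\,g}{1+\varepsilon E_{\mathbf S}\,g}$$

with respect to the same conditional law under $R$.

In a topological order of $G$ we have $E_{\mathrm{pre}(Z)}g=E_{\mathrm{pa}_G(Z)}g=0$. Hence $q_{Y,\mathrm{pre}(Y)}=1$ for $Y\ne Z$, while $q_{Z,\mathrm{pre}(Z)}=1+\varepsilon g$ depends only on $\mathrm{fa}_G(Z)$. So $Q\in\mathcal M(G)$.

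It follows that $H$ is Markovian for both $Q$ and $R$. In a topological order of $H$ we therefore have $q_{Y,\mathrm{pre}(Y)}=q_{Y,\mathrm{pa}_H(Y)}$ almost surely. Subtract 1, divide by $\varepsilon$, and let $\varepsilon\to0$ along a sequence. This gives Eq. 5. ∎

**Property 5** *If $G$ is Markovian for $P$ and $\mathcal M(G)=\mathcal M(H)$, then $u_G=u_H$.*

**Proof** For $R\in\mathcal M(G)$, consider on real $L^2(R)$ the self-adjoint operator

$$\Pi_G=\sum_Z\big(E_{\mathrm{fa}_G(Z)}-E_{\mathrm{pa}_G(Z)}\big)=\sum_{\mathbf S\text{ closed}}u_G(\mathbf S)\,E_{\mathbf S},$$

and likewise $\Pi_H$. Summing Eq. 5 over $Y$ gives $g=\Pi_Hg$, since $g$ has mean zero. For bounded $f$, this applies to each $g=(E_{\mathrm{fa}_G(Z)}-E_{\mathrm{pa}_G(Z)})f$. Bounded functions are dense, so $\Pi_H\Pi_G=\Pi_G$. By symmetry $\Pi_G\Pi_H=\Pi_H$. Taking adjoints gives $\Pi_G=\Pi_H$.

Now let $R=P^k$, in which every variable is the $k$-tuple of its values in $k$ independent draws from $P$. This distribution belongs to $\mathcal M(G)$. For $f\in L^2(P)$ put $a_{\mathbf S}=\langle f,E_{\mathbf S}f\rangle$, and let $f^{\otimes k}$ be the product of the values of $f$ on the $k$ draws. Independence gives $\langle f^{\otimes k},E_{\mathbf S}f^{\otimes k}\rangle=a_{\mathbf S}^k$. Therefore

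$$\sum_{\mathbf S\text{ closed}}\big(u_G(\mathbf S)-u_H(\mathbf S)\big)\,a_{\mathbf S}^k=0 \tag{6}$$

for all $k\ge1$. It also holds for $k=0$, because a signature sums to zero.

We can choose $f$ so that the $a_{\mathbf S}$ are distinct. Indeed, let $\mathbf S$ and $\mathbf T$ be closed with $Z\in\mathbf S\setminus\mathbf T$. A bounded injective measurable function of $Z$ is fixed by $E_{\mathbf S}$ but not by $E_{\mathbf T}$, so it has $a_{\mathbf S}>a_{\mathbf T}$. Take one such function for each pair of closed sets. On their finite-dimensional span each $a_{\mathbf S}-a_{\mathbf T}$ is a nonzero polynomial, so the product of these polynomials is nonzero at some $f$.

For this $f$, Eq. 6 contains a nonsingular Vandermonde system. Hence $u_G=u_H$. ∎

### 2.3 Decompositions

To turn equality of signatures into graph operations, we work with closed sets in place of variables.

**Definition 4** *A* decomposition *is a sequence of* steps *$(\mathbf A_1,\mathbf B_1),\dots,(\mathbf A_m,\mathbf B_m)$ of closed sets such that*

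$$\mathbf A_i\subsetneq\mathbf B_i,\qquad\mathbf A_i\subseteq\mathbf F_{i-1},\qquad\text{where }\mathbf F_i=\mathrm{cl}(\mathbf B_1\cup\dots\cup\mathbf B_i),\ \ \mathbf F_0=\mathrm{cl}(\emptyset).$$

*The $\mathbf A_i$ are its* bottoms *and the $\mathbf B_i$ its* tops. *Its* span *is $\mathbf F_m$ and its* signature *is $\sum_i(\delta_{\mathbf B_i}-\delta_{\mathbf A_i})$. It is* Markovian *if $\mathbf B_i\perp\!\!\!\perp\mathbf F_{i-1}\mid\mathbf A_i$ under $P$ for all $i$.*

By Property 1, a Markovian decomposition satisfies

$$\mathbf B_i\cap\mathbf F_{i-1}=\mathbf A_i. \tag{7}$$

In particular its tops are distinct, and $\mathbf B_i=\mathbf A_j$ implies $i<j$.

We use three operations, similar in spirit to the swaps and resizes of staged trees [13].

- A *reordering* permutes the steps, provided the result is a decomposition.
- A *split* replaces $(\mathbf A,\mathbf B)$ by the consecutive steps $(\mathbf A,\mathbf C),(\mathbf C,\mathbf B)$, where $\mathbf C$ is closed and $\mathbf A\subsetneq\mathbf C\subsetneq\mathbf B$.
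- A *merge* undoes a split.

Decompositions joined by a sequence of these operations are called *connected*.

**Property 6** *Connected decompositions have the same span and signature. If one is Markovian, so is the other.*

**Proof** The first claim is immediate. For the second, let $\mathbf F$ be the closure of the tops preceding the affected steps.

For splits and merges, Eq. 1 says that $\mathbf B\perp\!\!\!\perp\mathbf F\mid\mathbf A$ is equivalent to $\mathbf C\perp\!\!\!\perp\mathbf F\mid\mathbf A$ together with $\mathbf B\perp\!\!\!\perp\mathbf F\cup\mathbf C\mid\mathbf C$.

A reordering can be carried out by adjacent transpositions: move the first step of the target order to the front, then the second step to the second place, and so on. Every intermediate sequence is a decomposition. The bottom of the moving step lies in the span of the steps already placed, and the steps it passes only gain a predecessor.

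For two adjacent steps with $\mathbf A,\mathbf A'\subseteq\mathbf F$, the Markov conditions are $\mathbf B\perp\!\!\!\perp\mathbf F\mid\mathbf A$ and $\mathbf B'\perp\!\!\!\perp\mathbf F\cup\mathbf B\mid\mathbf A'$. By Eq. 1 they amount to

$$\mathbf B\perp\!\!\!\perp\mathbf F\mid\mathbf A,\qquad\mathbf B'\perp\!\!\!\perp\mathbf F\mid\mathbf A',\qquad\mathbf B\perp\!\!\!\perp\mathbf B'\mid\mathbf F,$$

which is symmetric in the two steps. ∎

The following property is the combinatorial core of the theorem. Only one of the two decompositions is assumed to be Markovian.

**Property 7** *A Markovian decomposition $\alpha$ is connected to every decomposition $\beta$ with the same signature.*

**Proof** Call a decomposition *reduced* if no set is both a top and a bottom. Whenever $\mathbf B_i=\mathbf A_j$ with $i<j$, step $j$ can be moved directly behind step $i$ and merged with it. By Eq. 7 and Property 6 we may thus assume that $\alpha$ is reduced.

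We use induction on the length of $\alpha$ and, for fixed $\alpha$, on the length of $\beta$. Primes refer to $\beta$. The signature determines $\sum_i(|\mathbf B'_i|-|\mathbf A'_i|)$, so if $\alpha$ is empty then $\beta$ is empty. Let $\alpha$ be nonempty.

*Case 1: $\beta$ is not reduced.* Let $\mathbf B'_i=\mathbf A'_j$. If $i<j$, reorder and merge as above, and apply induction.

Suppose that $j<i$. Delete step $i$ and replace step $j$ by $(\mathbf A'_i,\mathbf B'_j)$. Since $\mathbf A'_i\subsetneq\mathbf B'_i=\mathbf A'_j\subseteq\mathbf F'_{j-1}$, the new bottom is admissible and the deleted top added nothing to the earlier ones. We obtain a shorter decomposition with the same signature. By induction and Property 6 it is Markovian. Eq. 7 then gives $\mathbf B'_j\cap\mathbf F'_{j-1}=\mathbf A'_i$. But this intersection contains the strictly larger set $\mathbf A'_j$. So $j<i$ cannot occur.

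*Case 2: $\beta$ is reduced.* No terms cancel in either signature. Hence $\alpha$ and $\beta$ have the same tops, each occurring once. Let $(\mathbf A,\mathbf B)$ be the last step of $\alpha$, and let $\mathbf F$ be the closure of the other tops. Then $\mathbf B\perp\!\!\!\perp\mathbf F\mid\mathbf A$.

Let step $j$ of $\beta$ have top $\mathbf B$. Since $\mathbf F'_{j-1}\subseteq\mathbf F$, we have $\mathbf A'_j\subseteq\mathbf B\cap\mathbf F=\mathbf A$. If the inclusion is strict, split this step at $\mathbf A$. Now $\beta$ contains the step $(\mathbf A,\mathbf B)$, and all its other tops lie in $\mathbf F$.

This step can be moved to the end. To see this, take a later step $(\mathbf A',\mathbf B')$, and let $\mathbf C$ be the closure of the tops that precede it, omitting $\mathbf B$. Then $\mathbf A\subseteq\mathbf C\subseteq\mathbf F$ and $\mathbf A'\subseteq\mathbf B'\subseteq\mathbf F$. Property 1 gives

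$$\mathbf A'\subseteq\mathrm{cl}(\mathbf B\cup\mathbf C)\cap\mathbf F=\mathbf C,$$

so the later step remains admissible.

Both decompositions now end in $(\mathbf A,\mathbf B)$. After removing this step they still have equal signatures, and the rest of $\alpha$ is reduced and Markovian. By induction the two remainders are connected. The operations preserve the span, so they remain valid with $(\mathbf A,\mathbf B)$ appended. ∎

We return to graphs. Let $\alpha$ be Markovian with span $\mathbf V$. Its *blocks* are the sets $\mathbf B_i\setminus\mathbf A_i$. By Eq. 7, block $i$ lies in $\mathbf F_i\setminus\mathbf F_{i-1}$, so the blocks are disjoint. Given an ordering of each block, a DAG *realizes* $\alpha$ if:

- the parents of each variable in block $i$ are $\mathbf A_i$ and the earlier variables of that block;
- each variable outside the blocks is determined by its parents.

**Property 8** *Let $\alpha$ be Markovian with span $\mathbf V$. It has a realization for any orderings of its blocks. If $\beta$ is connected to $\alpha$, then every realization of $\alpha$ is Markov equivalent to a realization of $\beta$ with any prescribed block orderings.*

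**Proof** List $\mathbf F_0$, block 1, the rest of $\mathbf F_1$, block 2, the rest of $\mathbf F_2$, and so on. Give the block variables their prescribed parents, and give every other variable all its predecessors. This is a realization.

In any realization, the edge between consecutive variables of a block is covered. Reversing it gives a realization with these two variables transposed. So all block orderings can be reached within the Markov equivalence class.

It remains to follow the three operations. The definition of a realization does not involve the order of the steps, so a reordering needs no change of graph. A realization containing the steps $(\mathbf A,\mathbf C),(\mathbf C,\mathbf B)$ is the same thing as a realization with the merged step $(\mathbf A,\mathbf B)$ in whose block $\mathbf C\setminus\mathbf A$ comes first. Thus a merge needs no change, and a split needs only a new ordering of one block. ∎

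### 2.4 Equivalent graphs

**Theorem 9** *Let $P$ be any distribution of $n$ variables, let $G$ be Markovian for $P$, and let $H$ be any DAG on the same variables. The following are equivalent.*

*(a) $\mathcal M(G)=\mathcal M(H)$.*

*(b) $u_G=u_H$.*

*(c) There are DAGs $G'\approx G$ and $H'\approx H$ with the same skeleton and v-structures.*

*(d) $G$ can be transformed into $H$ by at most $2n$ forced exchanges and at most $n(n-1)/2$ covered reversals.*

*(e) With unrestricted conditional probability tables, $G$ and $H$ attain the same maximum likelihood on every finite data set whose empirical distribution obeys the relations.*

*When these conditions hold, $H$ and all intermediate DAGs in (d) are Markovian for $P$.*

**Proof** (a)⇒(b) is Property 5.

(b)⇒(c). List in topological order the variables $Z_1,\dots,Z_m$ that are not determined by their parents in $G$. Put $\mathbf A_i=\mathrm{cl}(\mathrm{pa}_G(Z_i))$ and $\mathbf B_i=\mathrm{cl}(\mathrm{fa}_G(Z_i))$. Every omitted variable is determined by its predecessors, so induction along the order gives $\mathbf F_{i-1}=\mathrm{cl}(\mathrm{pre}(Z_i))$ and $\mathbf F_m=\mathbf V$. We obtain a decomposition $\alpha_G$ with signature $u_G$, and it is Markovian because $G$ is.

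Construct $\alpha_H$ in the same way. By Properties 7 and 6, it is connected to $\alpha_G$ and is Markovian.

Let $G'$ realize $\alpha_G$ with $Z_i$ first in block $i$. We check that $G'\approx G$. The parent set of $Z_i$ in $G'$ is the closure of its parent set in $G$. Any other variable is determined by its parents in $G$, and the same is true in $G'$. Outside the blocks this holds by definition. In block $i$, the parents of such a variable include $\mathbf A_i\cup\{Z_i\}$, whose closure is $\mathbf B_i$.

By Property 8, $G'$ is Markov equivalent to a realization $H'$ of $\alpha_H$ in which each block starts with the variable that defines its step. The same check gives $H'\approx H$.

(c)⇒(d). Property 2 leads from $G$ to $G'$ by at most $n$ forced exchanges. At most $n(n-1)/2$ covered reversals lead to $H'$ [2]. At most $n$ forced exchanges then lead to $H$.

(d)⇒(a). Both kinds of move preserve the model. This also proves the last assertion.

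(b)⇔(e). For a data set with $N$ rows and empirical entropy $h$, the maximum log-likelihood of $G$ is

$$-N\sum_Z\big(h(\mathrm{fa}_G(Z))-h(\mathrm{pa}_G(Z))\big)=-N\sum_{\mathbf S\text{ closed}}u_G(\mathbf S)\,h(\mathbf S),$$

since $h(\mathbf S)=h(\mathrm{cl}(\mathbf S))$. So (b) implies (e).

For the converse we use the two-row tables familiar from database theory. Given a closed set $\mathbf T$, take two rows that agree exactly on $\mathbf T$. They obey the relations, and $h(\mathbf S)$ is $0$ for $\mathbf S\subseteq\mathbf T$ and $\log2$ otherwise. Signatures sum to zero, so (e) gives $\sum_{\mathbf S\subseteq\mathbf T}(u_G-u_H)(\mathbf S)=0$ for every closed $\mathbf T$. A minimal $\mathbf T$ with $u_G(\mathbf T)\ne u_H(\mathbf T)$ would contradict this. ∎

Condition (b) needs $4n$ closures and no further independence tests. Given a list of relations that generates the closure, it is checked in polynomial time by forward chaining.

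Without deterministic relations, forced exchanges change nothing, and the theorem reduces to the characterizations of [1, 2, 3]. Two oppositely oriented complete DAGs then show that the bound on reversals is attained.

As an illustration, let $G$ consist of $U_1\to X\leftarrow U_2$ and $X\to Y$, where $X$ and $Y$ determine each other. A forced exchange gives $Y$ the parents $U_1,U_2,X$. The edge $X\to Y$ is now covered and can be reversed. A second forced exchange leaves $Y$ as the only parent of $X$. The v-structure has moved from $X$ to $Y$.

## 3 The inclusion criterion

Not all equivalent edges of [4] are forced. To choose among equivalent edges, [4] compares descriptive complexities. The next theorem shows that those which are not forced already differ in their models, and says when one model is the smaller.

**Theorem 10** *Let $G$ be Markovian for $P$ and let $G\cup H$ be acyclic. Then $\mathcal M(G)\subseteq\mathcal M(H)$ if and only if, for every $Z$,*

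$$Z\in\mathrm{cl}(\mathrm{pa}_H(Z))\qquad\text{or}\qquad\mathrm{pa}_G(Z)\subseteq\mathrm{cl}(\mathrm{pa}_H(Z)). \tag{8}$$

**Proof** Fix a common topological order. Assume Eq. 8 and take a member of $\mathcal M(G)$. Under the first alternative, the Markov condition of $H$ at $Z$ is trivial. Under the second, it follows from $Z\perp\!\!\!\perp\mathrm{pre}(Z)\mid\mathrm{pa}_G(Z)\cup\mathrm{pa}_H(Z)$.

Conversely, assume the inclusion and let $Z\notin\mathrm{cl}(\mathrm{pa}_H(Z))$. Since $H$ is Markovian for $P$, Property 1 gives

$$\mathrm{cl}(\mathrm{fa}_H(Z))\cap\mathrm{cl}(\mathrm{pre}(Z))=\mathrm{cl}(\mathrm{pa}_H(Z)). \tag{9}$$

So $\mathrm{pre}(Z)$ does not determine $Z$, and neither does $\mathrm{pa}_G(Z)$. Hence there is a bounded nonzero function $g$ of $\mathrm{fa}_G(Z)$ with $E_{\mathrm{pa}_G(Z)}g=0$ under $P$.

Let $\varphi$ be any bounded function of $\mathrm{pa}_G(Z)$. Apply Property 4 to $\varphi\otimes g$ under $P^2$, with $Y=Z$. The left side of Eq. 5 equals $\varphi\otimes g$, which is therefore a function of $\mathrm{fa}_H(Z)$. Writing $E=E_{\mathrm{fa}_H(Z)}$, we get $E\varphi\otimes Eg=\varphi\otimes g$, and so

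$$\|E\varphi\|\,\|Eg\|=\|\varphi\|\,\|g\|.$$

As $E$ is an orthogonal projection and $g\ne0$, this forces $E\varphi=\varphi$. Thus $\mathrm{pa}_G(Z)\subseteq\mathrm{cl}(\mathrm{fa}_H(Z))$, and Eq. 9 completes the proof. ∎

Suppose that two Markovian DAGs differ only in the parent sets $\mathbf S$ and $\mathbf T$ of $Z$. By Eq. 9, either both sets determine $Z$ or neither does. In the first case the models are equal. In the second they are ordered exactly as $\mathrm{cl}(\mathbf S)$ and $\mathrm{cl}(\mathbf T)$ are.

The leading example of [4] is $X\to Y\to Z$ with $Y=f(X)$ and a noisy $Z$. There the edge $Y\to Z$ gives a strictly smaller model than $X\to Z$, unless $Y$ also determines $X$.

Theorem 9 also has a consequence for a single distribution. Suppose that $P$ has only those independencies that hold throughout $\mathcal M(G)$. Then $H$ is Markovian for $P$ exactly when $\mathcal M(G)\subseteq\mathcal M(H)$. The Markovian DAGs with a minimal model are therefore precisely those described by Theorem 9.

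## 4 Counterexamples

Two natural extensions of Theorem 9 are false.

### 4.1 General information equivalences

Call $Z|\mathbf S\ eq\ \mathbf T$ *stable* if it continues to hold when any $\mathbf W\subseteq\mathbf V\setminus\{Z\}$ is added to both sets, as in Property 3. One might keep these equivalences fixed along with the deterministic relations. Let $\mathcal C$ be the class of distributions that obey the relations and have all the stable equivalences of $P$.

**Property 11** *There is a distribution $P$ of four variables with Markovian DAGs $G$ and $H$ that are Markovian for the same members of $\mathcal C$, but are not joined by covered reversals and exchanges satisfying Eq. 2 throughout $\mathcal C$.*

**Proof** Let $X_1,X_2,X_3$ be independent fair bits and $T=(X_1\oplus X_2,\,X_2\oplus X_3)$. Let $G$ have the three edges $X_i\to T$, and let $H$ have $X_1\to X_2$ in addition.

The equivalence $X_1|\{X_2\}\ eq\ \{X_3\}$ is stable, so $X_1\perp\!\!\!\perp X_2\mid X_3$ throughout $\mathcal C$. Given this, the condition $X_3\perp\!\!\!\perp\{X_1,X_2\}$ of $H$ is equivalent to the mutual independence required by $G$.

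Let $Q$ make $X_1=X_2=X_3$ a fair bit and $T$ a constant. It obeys the relations, because under $P$ a set of other variables that determines $X_i$ contains some $X_j$. An equivalence can fail in $Q$ only if its target is some $X_i$ and exactly one of its two sets contains an $X_j$. After adding $T$ to both sets, such an equivalence fails in $P$ too. Hence $Q\in\mathcal C$.

Under $Q$, the sum of the conditional entropies of the variables given their parents is preserved by both kinds of move. It is 3 bits for $G$ and 2 bits for $H$. ∎

### 4.2 Inclusion without a common order

Without determinism, every inclusion of models is realized by edge additions and covered reversals. This is Meek's conjecture, proved by Chickering [14]. Under arbitrary relations it fails, even if every exchange that preserves or enlarges the model is allowed.

**Property 12** *There is a distribution $P$ of five variables with Markovian DAGs $G$ and $H$ such that $\mathcal M(G)\subseteq\mathcal M(H)$, but no sequence of covered reversals and exchanges leads from $G$ to $H$ with each model contained in the next.*

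**Proof** From six independent fair bits form

$$X=(a,a'),\qquad Y_i=(b_i,b'_i),\qquad D_i=(a,b_i)\qquad(i=1,2).$$

Write $j=3-i$. A set not containing $D_i$ determines it exactly when it contains $Y_i$ and at least one of $X$ and $D_j$. None of $X,Y_1,Y_2$ is determined by the other variables.

Let $G$ have the edges $X\to D_i\leftarrow Y_i$. Let $H$ be a complete DAG on $Y_1,Y_2,D_1,D_2$ together with $D_2\to X$. Then $H$ is Markovian exactly when

$$X\perp\!\!\!\perp\{Y_1,Y_2,D_1\}\mid D_2. \tag{10}$$

In every member of $\mathcal M(G)$, the variables $X,Y_1,Y_2$ are mutually independent. So $\{X,D_2\}\perp\!\!\!\perp Y_1$. Since $\{Y_1,D_2\}$ determines $D_1$, this gives $X\perp\!\!\!\perp\{Y_1,D_1\}\mid D_2$. Similarly, $\{X,Y_1,D_1\}\perp\!\!\!\perp Y_2$ gives $X\perp\!\!\!\perp\{Y_2,D_2\}\mid Y_1,D_1$, and hence $X\perp\!\!\!\perp Y_2\mid Y_1,D_1,D_2$. Eq. 1 yields Eq. 10, so $\mathcal M(G)\subseteq\mathcal M(H)$.

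Call a DAG *plain* if $X$ has no parents, the only possible parent of $Y_i$ is $Y_j$, and both $D_i$ are determined by their parents. Then $G$ is plain and $H$ is not. In a plain DAG, $Y_i$ is a parent of $D_i$ and $X$ is an ancestor of both $D_i$. We show that every move in a sequence of the stated kind keeps the DAG plain.

An edge from $X$, $Y_1$ or $Y_2$ into $D_i$ is not covered, since neither $\{X\}$ nor $\{Y_1,Y_2\}$ determines $D_i$. Reversing an edge between $Y_1$ and $Y_2$ keeps the DAG plain. So does reversing a covered edge $D_i\to D_j$, because the former parents of $D_i$ determine both variables.

Now take an exchange from a plain $K$ to $K'$, with $\mathcal M(G)\subseteq\mathcal M(K)\subseteq\mathcal M(K')\subseteq\mathcal M(H)$. By Theorem 10, both $D_i$ remain determined by their parents. If $K'$ is not plain, acyclicity leaves two possibilities.

1. $K'$ has an edge between $X$ and some $Y_i$. Let $X=Y_i$ be a fair bit and let the other variables be constant.
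2. The exchange gave some $Y_i$ the parent $D_j$. Then $X$ and $Y_j$ have no parents, since $Y_i\to Y_j$ would close a cycle. Let them be independent fair bits, and put $Y_i=D_1=D_2=X\oplus Y_j$.

In each case the distribution obeys the relations, $K'$ is Markovian for it, and Eq. 10 fails. This contradicts $\mathcal M(K')\subseteq\mathcal M(H)$. ∎

In this example $X\perp\!\!\!\perp Y_1\mid D_1,D_2$ holds throughout $\mathcal M(G)$. Yet $\{D_1,D_2\}$ is closed and opens the path $X\to D_1\leftarrow Y_1$. So no member of $\mathcal M(G)$ is faithful to d-separation given the closure of the conditioning set. Theorem 9 applies to this model nonetheless.

## 5 Conclusions

Forced exchanges of equivalent edges and covered reversals account for every equality of models that deterministic relations produce. Two rounds of exchanges suffice, and the signature is a complete invariant. This holds for all distributions and all systems of relations, without faithfulness. Equivalent edges that are not forced give different models, which are compared through the closures of the parent sets. For DAGs without a common topological order, inclusion cannot in general be reduced to these local moves, and an efficient criterion for it remains open.
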